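\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Fm}{\mathcal F_{\rm gap}}
\newcommand{\Fd}{\mathcal F_{\rm dev}}
\newcommand{\bk}{\bm k}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\bxi}{\bm\xi}
\newcommand{\lf}{\underline f}
\newcommand{\lG}{\underline G}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Unbiased Subdata Selection without Sorting:\\ Linear Time for Two Groups and Tight Bounds for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
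Fair classification seeks accurate predictions whose quality is similar across protected groups. In the framework of Ye and Xie, the central step is unbiased subdata selection, a binary program that trades the loss on the selected points against an exact fairness measure. They solved it in $O(N\log N)$ time for $N$ points and two groups. We give a deterministic exact algorithm for any number $m$ of groups that runs in $O(N\min\{m,\log N\})$ time. In particular, the original problem takes linear time. The algorithm handles both the maximum gap between group rates and their total deviation from a median. We then prove lower bounds for algebraic computation trees. For total deviation, our running time is optimal for all $m$ and $N$. For the maximum gap, it is optimal when $m\le\sqrt{\log N}$ or $m\ge\log^2N$, and within a factor $(\log\log N)^{1+o(1)}$ of optimal otherwise. Linear time extends to every convex fairness measure on a fixed number of possibly overlapping groups. In contrast, selection with the $F_1$ score requires $\Omega(N\log N)$ time.
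\end{abstract}

\section{Introduction}
Classifiers inform decisions in lending, medicine and criminal justice, where good overall accuracy can hide large differences between demographic groups. Statistical fairness measures quantify these differences by counting outcomes in each group. Since counts are discrete, most training methods work with a relaxation. \citet{YX} instead represent the measure exactly, with one binary variable per data point. Their iterative refining strategy (IRS) alternates between fitting a classifier and optimizing these variables. They call the second step \emph{unbiased subdata selection}, and their main algorithmic theorem solves it in $O(N\log N)$ time when there are two groups.

That algorithm sorts both groups and tries every possible count for one of them. This leaves two questions: is sorting necessary, and what happens when the sensitive feature has more than two values? We answer both. Exact selection takes $O(m)$ operations per data point for $m$ groups, and in general this cannot be improved until $m$ reaches $\log N$. From then on, further groups cost nothing more.

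\subsection{Relevant Literature}
We first discuss related selection problems and then the sources of our tools.

\smallskip\noindent\textbf{Fair Classification and Selection:}
The closest work is \citet{YX}, and Table~\ref{tab} compares its bounds with ours. We know of no later improvement of those bounds. Post-processing methods such as those of \citet{HPS} and \citet{XYZ} handle several groups through linear programs and allow randomized decisions. \citet{Nem} use mixed-integer optimization for intersectional fairness. Fair committee, top-$k$ and nearest-neighbor selection \citep{CHV,Cai,OBS} prescribe counts, or bounds on counts, for each group. In our problem the counts are free and are coupled by the penalty.

Linear programs with few coupling constraints can be solved in linear time \citep{Zem}, but here the relaxation can be far from the integer optimum. For example, take two groups of coprime sizes and a very large penalty. An optimal binary solution selects everything or nothing, whereas the relaxation may select half of each group.

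\smallskip\noindent\textbf{Algorithmic Tools:}
We combine cutting planes \citep{Kel} with sorting on demand \citep{KMR}. The analysis uses the integer Helly theorem of \citet{Doi}; small certificates of this kind also underlie \citet{Cla} and \citet{BOW}. Our rule for deciding where to sort further adapts the vertex cover algorithm of \citet{BE}. The lower bounds use the theorem of \citet{BO} and the classical expansion of a parabola into tent functions, which \citet{Yar} used for neural networks. Encoding computation in simultaneous roundings is familiar from hardness proofs for Diophantine approximation \citep{ER}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\hline
Selection problem & \citet{YX} & This paper\\ \hline
Two groups & $O(N\log N)$ & $\Theta(N)$\\
$m$ groups, total deviation & -- & $\Theta(N\min\{m,\log N\})$\\
$m$ groups, maximum gap & -- & $O(N\min\{m,\log N\})$, nearly tight\\
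$O(1)$ overlapping groups, convex measure & -- & $O(N)$\\
Two groups, $K$ classes & $O(NK+N\log N)$ & $O(NK)$\\
$F_1$ score & $O(N\log N)$ & $\Omega(N\log N)$\\ \hline
\end{tabular}
\caption{Complexity of Exact Subdata Selection}\label{tab}
\end{table}

\subsection{Summary of Contributions}
Let the data points be partitioned into nonempty groups $\D_1,\dots,\D_m$ of sizes $D_1,\dots,D_m$. A fixed classifier with violation margins $u_i$ and threshold $t$ gives point $i$ the cost $c_i=(u_i-t)/N$. For a penalty $\rho>0$, the selection problem is
\begin{equation}\label{USS}
v^*:=\min_{\bz\in\{0,1\}^N}\Big\{\sum_{i\in[N]}c_iz_i+\rho\F(\bz)\Big\}.
\end{equation}
We allow arbitrary real costs; up to a positive scaling of $(\bm c,\rho)$, all of them arise in this way. In terms of the rates $r_j=\sum_{i\in\D_j}z_i/D_j$, the \emph{maximum gap} and the \emph{total deviation} are
\[
\Fm(\bz)=\max_jr_j-\min_jr_j,\qquad \Fd(\bz)=\min_{\mu\in\R}\sum_{j\in[m]}|r_j-\mu|.
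\]
For $m=2$, both equal $|r_1-r_2|$, the overall misclassification rate measure used by \citet{YX}. Put $\tau=\min\{m,\log N\}$. Our results are as follows.
\begin{enumerate}[(i)]
\item Problem \eqref{USS} can be solved in $O(N\tau)$ time for both measures (Theorem~\ref{upper}).
\item This is optimal for $\Fd$ (Theorem~\ref{lowdev}). For $\Fm$, it is optimal outside the range $\sqrt{\log N}<m<\log^2N$ and nearly optimal inside it (Theorem~\ref{lowgap}).
\item The upper bound carries over to false positive rate, equal opportunity, demographic parity and multiclass classification. For a fixed number of groups, which may overlap, any convex measure takes linear time.
\item The $O(N\log N)$ bound of Ye and Xie for the $F_1$ score is optimal.
\end{enumerate}
Section~\ref{sec:model} derives properties of \eqref{USS}, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:low} proves the lower bounds. Sections~\ref{sec:v1} and~\ref{sec:v2} treat other measures and classifiers, Section~\ref{sec:f1} treats the $F_1$ score, and Section~\ref{sec:end} concludes.

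\smallskip\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$, and logarithms have base two. For real $x$, $\{x\}=x-\lfloor x\rfloor$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer. The symbols $\prec,\preceq$ and all minima of vectors refer to lexicographic order. Time counts arithmetic operations and comparisons on reals, together with standard operations on $O(\log N)$-bit indices. Costs are never rounded. Thus, for fixed group sizes, an algorithm is an algebraic computation tree. Our lower bounds hold for all such trees, even those tailored to the group sizes and to $\rho$.

\section{Subdata Selection with Many Groups: Formulation and Properties}\label{sec:model}
This section rewrites \eqref{USS} in terms of counts, shows that few order statistics of the costs certify optimality, and describes a structured set of candidate solutions.

\subsection{Count Formulation and a Small Certificate}
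Let $c_{j,1}\le\dots\le c_{j,D_j}$ be the costs of group $j$, and put $f_j(k)=\sum_{s\le k}c_{j,s}$. The algorithm is not given this order. Problem \eqref{USS} amounts to minimizing
\[
G(\bk)=\sum_{j\in[m]}f_j(k_j)+\Phi(\bk)\quad\text{over }\K=\prod_{j\in[m]}\{0,\dots,D_j\},
\]
where $\Phi$ is $\rho\F$ evaluated at the rates $r_j=k_j/D_j$. For both measures, $\Phi$ is convex on $\R^m$. Let $\bk^*$ be the lexicographically smallest minimizer. Any optimal count vector yields an optimal $\bz$ in $O(N)$ time by linear-time selection \citep{BFPRT}.

For $s\in[D_j]$, define the line $\ell_{j,s}(x)=f_j(s)+(x-s)c_{j,s}$. It agrees with $f_j$ at $s-1$ and $s$, and
\begin{equation}\label{lines}
\ell_{j,s+1}(x)-\ell_{j,s}(x)=(x-s)(c_{j,s+1}-c_{j,s}).
\end{equation}
Hence, for a count $k$, the value $\ell_{j,s}(k)$ is nondecreasing in $s$ for $s\le k$ and nonincreasing for $s\ge k$. Its maximum is $f_j(k)$. For $\bm\sigma\in\prod_j[D_j]$, put $G_{\bm\sigma}(\bm x)=\sum_j\ell_{j,\sigma_j}(x_j)+\Phi(\bm x)$.

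We use the theorem of \citet{Doi}: if finitely many convex sets in $\R^m$ have no common integer point, then some subfamily of at most $2^m$ sets has none.

\begin{proposition}\label{cert}
For any convex $\Phi$, there is a set $\Sigma\subseteq\prod_j[D_j]$ with $|\Sigma|\le2^m$ such that each $\bk\in\K$ satisfies $(G_{\bm\sigma}(\bk),\bk)\succeq(v^*,\bk^*)$ for some $\bm\sigma\in\Sigma$.
\end{proposition}
\begin{proof}
Let $C_{\bm\sigma}=\{\bm x\in\operatorname{conv}\K:(G_{\bm\sigma}(\bm x),\bm x)\prec(v^*,\bk^*)\}$. This set is convex, because $G_{\bm\sigma}$ is convex and lexicographic order respects sums and positive multiples. For $\bk\in\K$, the choice $\sigma_j=\max\{k_j,1\}$ gives $G_{\bm\sigma}(\bk)=G(\bk)$, so $\bk\notin C_{\bm\sigma}$. The sets therefore have no common integer point, and Doignon's theorem supplies $\Sigma$.
\end{proof}

\subsection{Candidate Solutions}
Let $\Theta=\{k/D_j:j\in[m],\,0\le k\le D_j\}$, so that $|\Theta|\le N+1$. Let $k_j^-$, $k_j^0$ and $k_j^+$ be the numbers of costs in group $j$ that are less than $-\rho/D_j$, $0$ and $\rho/D_j$, respectively. These \emph{special counts} can be found in one pass.

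For $\Fm$, a candidate is a window $[a,b]$ for the rates, with $a,b\in\Theta$. It contains a possible rate of every group exactly when $b\ge\varphi(a):=\max_j\lceil aD_j\rceil/D_j$. Set $x_j(a)=\max\{k_j^0,\lceil aD_j\rceil\}$ and $y_j(b)=\min\{k_j^0,\lfloor bD_j\rfloor\}$, and define vectors in $\R^{1+m}$ by
\begin{align*}
A(a)&=\Big(\sum_jf_j(x_j(a))-\rho a,\ \bm x(a)\Big),\\
B(b)&=\Big(\sum_j\big[f_j(y_j(b))-f_j(k_j^0)\big]+\rho b,\ \bm y(b)-\bk^0\Big).
\end{align*}
For $\Fd$, a candidate is a center $\mu\in\Theta$. With $\pi_j$ the projection onto $[k_j^-,k_j^+]$, define
\[
C(\mu)=\min\Big\{\Big(\sum_j\big[f_j(k_j)+\rho|k_j/D_j-\mu|\big],\ \bk\Big):
k_j\in\{\pi_j(\lfloor\mu D_j\rfloor),\pi_j(\lceil\mu D_j\rceil)\}\ \forall j\Big\}.
\]
This minimum separates over the groups.

\begin{proposition}\label{cand}
For $\Fm$ and $\Fd$, respectively, the vector $(v^*,\bk^*)$ equals
\begin{equation}\label{master}
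\min\{A(a)+B(b):a,b\in\Theta,\ \varphi(a)\le b\}\qquad\text{and}\qquad\min\{C(\mu):\mu\in\Theta\}.
\end{equation}
Suppose each $f_j$ in $A,B,C$ is replaced by a function $\lf_j\le f_j$, with the special counts unchanged. Then the count part $\bk$ of the minimum satisfies
\begin{equation}\label{adm}
(\lG(\bk),\bk)\preceq(v^*,\bk^*),\qquad\text{where }\lG(\bk)=\sum_j\lf_j(k_j)+\Phi(\bk).
\end{equation}
\end{proposition}
\begin{proof}
Call the first coordinate of a candidate's vector its score.

\step{Step 1: maximum gap.} If $\varphi(a)\le b$, then for each $j$ at least one of $x_j(a),y_j(b)$ equals $k_j^0$. Therefore, whatever the functions $f_j$ are,
\[
A(a)+B(b)=\Big(\sum_jf_j(k_j)+\rho(b-a),\ \bk\Big),
\]
where $k_j$ is the integer in $[aD_j,bD_j]$ nearest to $k_j^0$. The score is at least $G(\bk)$. For the true $f_j$, the count $k_j$ is the smallest minimizer of $f_j$ on this range. Now take $a$ and $b$ to be the extreme rates of $\bk^*$. Then $f_j(k_j)\le f_j(k_j^*)$ for all $j$, so the score is at most $v^*$. Equality must hold throughout. Thus $\bk$ is optimal and $k_j\le k_j^*$ for all $j$, which gives $\bk=\bk^*$.

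\step{Step 2: total deviation.} Fix any real $\mu\in[0,1]$. The increment of $f_j(k)+\rho|k/D_j-\mu|$ from $k-1$ to $k$ is nondecreasing in $k$ and lies in $[c_{j,k}-\rho/D_j,\,c_{j,k}+\rho/D_j]$. It equals the left end if $k\le\lfloor\mu D_j\rfloor$ and the right end if $k>\lceil\mu D_j\rceil$. The smallest minimizer $e$ is the number of negative increments, so $k_j^-\le e\le k_j^+$. If $e<\lfloor\mu D_j\rfloor$, then $c_{j,e+1}\ge\rho/D_j$ and $e=k_j^+$. If $e>\lceil\mu D_j\rceil$, then $c_{j,e}<-\rho/D_j$ and $e=k_j^-$. In every case, $e$ is one of the two choices in $C(\mu)$.

For every $\bk$, the sum in $C(\mu)$ is at least $G(\bk)$. If $\mu\in\Theta$ is a median of the rates of $\bk^*$, the sum equals $v^*$ at $\bk^*$. Its lexicographically smallest minimizer over $\K$ is then $\bk^*$, so $C(\mu)=(v^*,\bk^*)$.

\step{Step 3.} After the replacement, each score is at least the value of $\lG$ at its count vector, and $\bk^*$ is still available with score at most $v^*$. This gives \eqref{adm}.
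\end{proof}

\section{The Lazy Selection Algorithm: Theory and Implementation}\label{sec:alg}
The algorithm sorts the costs only coarsely, optimizes a lower bound on $G$, and sorts further near the solution it finds. Proposition~\ref{cert} will limit the amount of further sorting. The first two subsections apply to any convex $\Phi$.

\subsection{Lower Bounds from Partially Sorted Costs}
We maintain a partition of $(0,1]$ into dyadic intervals, called \emph{blocks}. For a block $I=(\alpha,\beta]$ and a group $j$, write $p=\lfloor\alpha D_j\rfloor$ and $q=\lfloor\beta D_j\rfloor$. Then $k/D_j\in I$ exactly when $p<k\le q$. If $p<q$, we store the unordered list $c_{j,p+1},\dots,c_{j,q}$, its minimum and maximum, and the values $f_j(p)$ and $f_j(q)$. These determine the lines $\ell_{j,p+1}$ and $\ell_{j,q}$.

A block of length $2^{-h}$ holds at most
\[
n_h:=N2^{-h}+m
\]
costs in all. It can be \emph{split} into its two halves in $O(n_h)$ time, using one selection per group.

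Let $\lf_j$ be the maximum of the stored lines of group $j$. Then $\lf_j(0)=0$, and \eqref{lines} gives
\begin{equation}\label{local}
\lf_j(k)=\max\{\ell_{j,p+1}(k),\ell_{j,q}(k)\}\le f_j(k)\qquad\text{for integers }p<k\le q.
\end{equation}
Call the count $k$ \emph{open} if $p+2\le k\le q-2$ in its block. All other counts, including zero, are \emph{settled}.

\begin{proposition}\label{blocks}
The following hold for each group $j$.
\begin{enumerate}[(i)]
\item If $k$ is settled, then $\lf_j(k)=f_j(k)$, and $k$ remains settled after any split.
\item Splitting $I$ can change the value at a count $k$ only if $k$ is open and $k/D_j\in I$.
\item If $\ell_{j,s}(k)>\lf_j(k)$, then $k$ is open, and $s/D_j$ and $k/D_j$ lie in the same block.
\end{enumerate}
\end{proposition}
\begin{proof}
A nonzero settled count equals $p+1$, $q-1$ or $q$, where \eqref{local} is exact. Splitting can only increase $p$ and decrease $q$. This proves (i), and (ii) follows from (i) and \eqref{local}. In (iii), we have $\lf_j(k)<f_j(k)$, so $k$ is open. By \eqref{lines}, the lines with $s\le p$ or $s>q$ do not exceed the maximum in \eqref{local} at $k$.
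\end{proof}

\subsection{The Algorithm and Its Number of Splits}
Call $\bk\in\K$ \emph{admissible} if it satisfies \eqref{adm}. We will show that among the blocks containing its open counts, at least one is relevant to the certificate or to $\bk^*$. We do not know which one, so Algorithm~\ref{alg} charges them all equally and splits a block once its budget is spent. A block of length $2^{-2m-d}$ has \emph{level} $d$ and starts with budget $(d+1)^{-2}$.

\begin{algorithm}[ht]
\caption{Lazy Subdata Selection}\label{alg}
\begin{algorithmic}[1]
\State Starting from $(0,1]$, split until every block has length at most $4^{-m}$
\Loop
\State Find an admissible $\bk$ for the current blocks
\State Let $\mathcal L$ be the set of blocks containing $k_j/D_j$ for some open $k_j$
\State If $\mathcal L=\emptyset$, return $\bk$
\State Subtract the smallest remaining budget in $\mathcal L$ from every budget in $\mathcal L$
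\State Split each block whose budget is now zero
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{splits}
Algorithm~\ref{alg} returns $\bk^*$. If its loop splits $s_d$ blocks of level $d$, then
\[
\sum_{d\ge0}\frac{s_d}{(d+1)^2}\le W:=2m^2(2^m+1).
\]
Each of these blocks is longer than $1/N$, so there are $O(W\log^2N)$ splits and rounds.
\end{proposition}
\begin{proof}
A block with an open count has $q-p\ge4$ for some group, so it is longer than $1/N$. Each round that does not return splits such a block, and hence the algorithm stops. At that time $G(\bk)=\lG(\bk)$, so \eqref{adm} forces $\bk=\bk^*$.

Take $\Sigma$ from Proposition~\ref{cert}, and mark the points $k_j^*/D_j$ and $\sigma_j/D_j$ for $j\in[m]$ and $\bm\sigma\in\Sigma$. There are at most $m(2^m+1)$ marks. We claim that every nonempty $\mathcal L$ includes a block containing a mark. This is clear if $\bk=\bk^*$. Otherwise, some $\bm\sigma\in\Sigma$ satisfies
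\[
(\lG(\bk),\bk)\prec(v^*,\bk^*)\preceq(G_{\bm\sigma}(\bk),\bk).
\]
Then $\lG(\bk)<G_{\bm\sigma}(\bk)$, so $\ell_{j,\sigma_j}(k_j)>\lf_j(k_j)$ for some $j$. Proposition~\ref{blocks}(iii) proves the claim.

Since $|\mathcal L|\le m$, the total charge to all blocks is at most $m$ times the total charge to marked blocks. A mark lies in at most one block of each level, and $\sum_d(d+1)^{-2}<2$. The total charge is therefore at most $W$. Every block split in the loop has been charged its entire budget.
\end{proof}

\subsection{Running Time}
It remains to maintain an admissible vector cheaply. For our two measures, a split affects only the candidates inside the split block. This leads to the main result.

\begin{theorem}\label{upper}
For $\F=\Fm$ and for $\F=\Fd$, problem \eqref{USS} can be solved by a deterministic strongly polynomial algorithm in $O(N\min\{m,\log N\})$ time. In particular, it takes $O(N)$ time for two groups.
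\end{theorem}
\begin{proof}
Step 1 gives $O(N\log N)$ time for every $m$, which suffices if $4^m>N$. Steps 2--4 give $O(mN)$ time when $4^m\le N$.

\step{Step 1: many groups.} Sort $\Theta$ and each group, and tabulate the $f_j$. By the proof of Proposition~\ref{cand}, any candidate of least score is optimal, so only scores are needed.

For $\Fm$, sweep through $\Theta$. Each of $\lceil aD_j\rceil$ and $\lfloor bD_j\rfloor$ changes $D_j$ times, so $O(N)$ updates give $\varphi$ and all scores of $A$ and $B$. Suffix minima of $B$ then give the best $b$ for each $a$.

For $\Fd$, the score of $C(\mu)$ is $\sum_j\psi_j(\mu)$, where $\psi_j(\mu)=\min_k\{f_j(k)+\rho|k/D_j-\mu|\}$. On $[e/D_j,(e+1)/D_j]$, the function $\psi_j$ is the minimum of the two affine functions given by $k=\pi_j(e)$ and $k=\pi_j(e+1)$. There are thus $O(N)$ breakpoints in all. Sort them, and sweep while maintaining the slope and intercept of the sum.

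\step{Step 2: initialization for few groups.} Split uniformly down to length $4^{-m}$. Each of the $2m$ stages costs $O(N+m2^h)$, where $2^h$ is the current number of blocks, for a total of $O(mN)$. Then split further until all special counts are settled. This costs $O(m(N4^{-m}+m\log N))=O(N)$. Tabulate the $\lf_j$ by \eqref{local}, and merge the $m$ grids to sort $\Theta$. Compute $\varphi$ and the vectors $A,B$, or the vectors $C$, using $\lf_j$ in place of $f_j$. Each entry takes $O(m)$ time.

For $\Fd$, place the entries $C(\mu)$ at the leaves of a balanced binary tree whose nodes store subtree minima. For $\Fm$, give $A(a)$ the key $\varphi(a)$ and $B(b)$ the key $b$. Since $\varphi$ is nondecreasing, the two lists can be merged by key, with $A$-entries first in a tie. Now $\varphi(a)\le b$ exactly when $A(a)$ precedes $B(b)$. Build a balanced tree on this list. Each node stores, for its subtree, the least $A$-entry, the least $B$-entry, and the least sum of an $A$-entry and a later $B$-entry.

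In both trees, a node is computed from its children in $O(m)$ time, and the root holds the minimum \eqref{master}. By Proposition~\ref{cand}, the root supplies an admissible vector. Initialization takes $O(mN)$ time in all.

\step{Step 3: one split.} Suppose the loop splits a block $I$ of length $2^{-h}$, where $h=2m+d$. The tables of $\lf_j$ are updated in $O(n_h)$ time. An entry indexed by $\theta\in\Theta$ uses $\lf_j$ only at special counts and at counts $k$ with $|k-\theta D_j|<1$. The special counts are settled. By Proposition~\ref{blocks}(ii), the entry can change only if such a $k$ is open in $I$. In that case $p+1<\theta D_j<q-1$, so $\theta\in I$.

Hence at most $2n_h$ entries change, and binary search locates their range. They have $O(hn_h)$ ancestors: the top $\lceil\log n_h\rceil$ layers of the tree have $O(n_h)$ nodes, and each of the other $O(h)$ layers has at most $2n_h$ ancestors. Finding $\mathcal L$ costs $O(m\log N)$, which we charge to a split in the same round. Thus one split costs $O(mhn_h+m\log N)$.

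\step{Step 4: all splits.} We have $h\le2m(d+1)$, $h\le\log N$ and $(d+1)^32^{-d}=O(1)$. The cost of a split at level $d$ is therefore at most
\[
\frac1{(d+1)^2}\cdot O\big(m^2(N4^{-m}+\log^3N)\big).
\]
By Proposition~\ref{splits} and $2^m\le\sqrt N$, the whole loop costs
\[
O\big(Wm^2(N4^{-m}+\log^3N)\big)=O\big(m^42^{-m}N+\sqrt N\log^7N\big)=O(N).
\]
Finally, the numbers computed from the input are linear combinations of $\bm c$ and $\rho$ with rational coefficients of polynomial size, or quotients of two such combinations. The algorithm is thus strongly polynomial.
\end{proof}

Two comments are in order: (i) the certificate $\Sigma$ is used only in the analysis and is never computed; and (ii) the algorithm is exact, so it can replace the selection step of IRS without changing what that step optimizes.

\section{Lower Bounds: The Cost of Additional Groups}\label{sec:low}
We now show that the factor $\tau$ is needed. The idea is that the rounding errors of a few small groups can add up to a concave parabola. One large group then has many nearly optimal counts, and deciding among them requires partial sorting.

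Throughout, $N\ge m\ge2$, and the worst case is over instances with at most $N$ points and at most $m$ groups. A bound of $\Omega(N)$ always holds. Indeed, with two groups, $\rho=1$ and all costs equal to $1$, the unique optimum is $\bz=\bm0$. It is no longer optimal if any one cost becomes $-2$, so every cost must be read. Note also that an optimal $\bz$ yields the optimal value in $O(N)$ further operations.

\subsection{A Hard Prefix-Sum Problem}
Let $g(x)=2x(1-x)$. Iterating the identity $g(\{x\})=\langle x\rangle+g(\{2x\})/4$ gives
\begin{equation}\label{tent}
\sum_{j=0}^{n-1}4^{-j}\langle2^jx\rangle=g(x)-4^{-n}g(\{2^nx\})\qquad(0\le x\le1).
\end{equation}

\begin{definition}
Let $0<\varepsilon\le1$. A function $E$ on a finite set $X\subseteq[0,1]$ is an \emph{$\varepsilon$-parabola} if $E\ge g-\varepsilon$ on $X$, and every point of $[0,1]$ is within $\varepsilon$ of some $x\in X$ with $E(x)\le g(x)+\varepsilon$.
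\end{definition}

Let $S_k(\bxi)$ be the sum of the $k$ smallest entries of $\bxi\in\R^D$. Suppose $\bxi$ and $\bv$ are nondecreasing, have equal sums, and satisfy $\|\bxi\|_2\ge\|\bv\|_2$. Summation by parts gives
\begin{equation}\label{parts}
\|\bxi-\bv\|_2^2\le2\bxi^\top(\bxi-\bv)=2\sum_{k=1}^{D-1}(\xi_{k+1}-\xi_k)\big(S_k(\bv)-S_k(\bxi)\big).
\end{equation}
We also use the theorem of \citet{BO}: an algebraic computation tree deciding membership in a subset of $\R^D$ with $J$ connected components has depth $\Omega(\log J)-O(D)$.

\begin{proposition}\label{hard}
Let $E$ be an $\varepsilon$-parabola on $X\subseteq\{0,1/D,\dots,1\}$, where $D\ge1/\varepsilon$. Computing
\[
V(\bxi)=\min_{x\in X}\{S_{xD}(\bxi)/D+E(x)\}
\]
on $[-2,2]^D$ requires depth $\Omega(D\log(1/\varepsilon))-O(D)$, with absolute constants.
\end{proposition}
\begin{proof}
\step{Step 1.} Since $V$ is a minimum of finitely many affine functions,
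\[
\mathcal P=\Big\{\bxi\in[-2,2]^D:\sum_s\xi_s=0,\ V(\bxi)\ge-\varepsilon\Big\}
\]
is a polytope. It is invariant under permutations of coordinates. It contains the vector $\bv$ with $v_s=(4s-2)/D-2$, because $S_k(\bv)=-Dg(k/D)$. Let $\mathcal W$ be the set of points of largest Euclidean norm in $\mathcal P$. These are vertices, so $\mathcal W$ is finite. Membership in $\mathcal W$ can be tested with one evaluation of $V$ and $O(D)$ other operations. It remains to bound $|\mathcal W|$ from below.

\step{Step 2.} Take a nondecreasing $\bxi\in\mathcal W$, and put $\Delta_k=S_k(\bv)-S_k(\bxi)$. If $E(x)\le g(x)+\varepsilon$, then $\Delta_{xD}\le2\varepsilon D$. Every $k$ is within $\varepsilon D$ of such an index, and $|\Delta_k-\Delta_{k-1}|\le4$. Hence $\Delta_k\le6\varepsilon D$ for all $k$, and \eqref{parts} gives $\|\bxi-\bv\|_2^2\le48\varepsilon D$.

\step{Step 3.} Suppose a value occurs $\nu$ times in $\bxi$. The corresponding entries of $\bv$ form an arithmetic progression with step $4/D$, so
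\[
\frac{16}{D^2}\cdot\frac{\nu(\nu^2-1)}{12}\le48\varepsilon D.
\]
Thus $\nu\le1+(36\varepsilon)^{1/3}D\le5\varepsilon^{1/3}D$. The number of distinct permutations of $\bxi$ is then at least $D!/(5\varepsilon^{1/3}D)^D\ge(15\varepsilon^{1/3})^{-D}$. All of them belong to $\mathcal W$, and Ben-Or's theorem applies.
\end{proof}

\subsection{Total Deviation}
For $\Fd$, one small group produces each term of \eqref{tent}.

\begin{theorem}\label{lowdev}
For $\F=\Fd$, the worst-case complexity of \eqref{USS} is $\Theta(N\min\{m,\log N\})$.
\end{theorem}
\begin{proof}
Only the lower bound remains, and we may assume that $\tau$ exceeds a large constant. Let $n=\lfloor\tau/4\rfloor$ and $\rho=M=2^n$. Let $D$ be the largest multiple of $M$ not exceeding $N/2$. Use the following $2n+2\le m$ groups:
\begin{itemize}
\item a main group of size $D$ with costs $\xi_s/D$, where $\bxi\in[-2,2]^D$;
\item for $j=0,\dots,n-1$, a group of size $D_j=2^j+4^jM$ with zero costs;
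\item $n+1$ groups of size $M$ with zero costs.
\end{itemize}
There are at most $D+2M^3\le N$ points. The optimal value is the minimum over $\mu\in[0,1]$ of
\[
\min_k\Big\{\frac{S_k(\bxi)}D+M\Big|\frac kD-\mu\Big|\Big\}+\sum_{j=0}^{n-1}\frac M{D_j}\langle D_j\mu\rangle+(n+1)\langle M\mu\rangle.
\]
The inner minimum and each of the $n$ summands are $M$-Lipschitz in $\mu$. The last term decreases at rate $(n+1)M$ as $\mu$ moves to the nearest point of $X=\{0,1/M,\dots,1\}$. We may therefore restrict to $\mu=x\in X$.

There the inner minimum is $S_{xD}(\bxi)/D$, since $|\xi_s|\le M$. Also $\langle D_jx\rangle=\langle2^jx\rangle$. So the optimal value is $V(\bxi)$ with $E(x)=\sum_j(M/D_j)\langle2^jx\rangle$. Since $(1-1/M)4^{-j}\le M/D_j\le4^{-j}$ and $2^nx$ is an integer, \eqref{tent} gives $(1-1/M)g\le E\le g$ on $X$. Thus $E$ is a $2^{-n}$-parabola, and Proposition~\ref{hard} gives the bound $\Omega(Nn)=\Omega(N\tau)$.
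\end{proof}

\subsection{Maximum Gap}
Under $\Fm$, our small groups round in one direction, so they produce sawtooth functions in place of tents. A \emph{sawtooth sum with $R$ terms} is a function $\lambda_0+\sum_{j=1}^R\lambda_j\{d_jx\}$ with rational $\lambda_j$ and integer $d_j$. For a prime $P$, let $X_P=\{1/P,\dots,(P-1)/P\}$.

\begin{proposition}\label{realize}
Let $E$ be a sawtooth sum with $R$ terms, let $X=X_P$, and let $D$ be a positive multiple of $P$. There is an instance of \eqref{USS} with $\F=\Fm$, at most $R+3$ groups and at most $D+(R+2)P$ points whose optimal value is $V(\bxi)$ plus a constant, for all $\bxi\in[-2,2]^D$. Its only nonconstant costs are the numbers $(\xi_s+2)/D$.
\end{proposition}
\begin{proof}
On $X_P$, we have $\{dx\}=0$ if $P$ divides $d$, and $\{dx\}=1-\{-dx\}$ otherwise. Up to a constant, we can thus write $E(x)=\sum_j\gamma_j\{-D_jx\}$ with at most $R$ terms, $\gamma_j>0$ and $D_j\in[P-1]$.

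For each term, take a group of size $D_j$ with all costs $\gamma_j$. Add a main group with costs $(\xi_s+2)/D$, a grid group of size $P$ with all costs $\Gamma$, and a singleton group. Set $\rho=\Gamma P+\sum_j\gamma_jD_j+2$. Once $\Gamma$ is fixed, shift three costs by very large constants, so that every optimum selects the singleton and one specified grid point and omits another grid point.

Now $\Fm=1-a$, where $a$ is the smallest rate. Let $k_0\in[P-1]$ be the grid count and $k$ the main count. Up to a constant, the objective is
\[
\Gamma(k_0-aP)+\sum_j\gamma_j(k_j-aD_j)+S_k(\bxi)/D+2(k/D-a).
\]
All terms but the first are bounded independently of $\Gamma$ and $\bxi$. The rate $a$ has denominator at most $D$, so $k_0-aP$ is either zero or at least $1/D$. For large $\Gamma$, every optimum therefore has $a=k_0/P\in X_P$. Given such an $a$, the other counts need only satisfy $k_j\ge aD_j$ and $k\ge aD$. Their costs are nonnegative, so $k_j=\lceil aD_j\rceil$ and $k=aD$ are optimal. The objective becomes $\sum_j\gamma_j\{-D_ja\}+S_{aD}(\bxi)/D$.
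\end{proof}

We next build parabolas from sawtooth sums. The low-order digits of $x$ store auxiliary values, and integer penalties check them. Let $s(n)$ be the number of gates in a NAND circuit that squares an $n$-bit integer. By \citet{Fur}, we can take $s(n)=n\log n\cdot2^{O(\log^*n)}$.

\begin{proposition}\label{gadgets}
For $n\ge2$, there are an integer $L\ge n$ and a sawtooth sum with $R$ terms that is a $2^{2-n}$-parabola on $X_P$ for every prime $P>2^L$. Each of the following can be achieved:
\[
\text{\rm(a) }R=O(n),\ L=O(n^2);\qquad
\text{\rm(b) }R=O(n^2),\ L=O(n);\qquad
\text{\rm(c) }R,L=O(n+s(n)).
\]
\end{proposition}
\begin{proof}
If $P>2^L$, every binary string of length $L$ begins the expansion of some $x\in X_P$. On $(0,1)$, the function $x=\{x\}$ and its binary digits $\beta_p=2\{2^{p-1}x\}-\{2^px\}$ are sawtooth sums. For integers $e_j$, so is
\[
\Big\lfloor\sum_je_j\{d_jx\}\Big\rfloor=\sum_je_j\{d_jx\}-\Big\{\Big(\sum_je_jd_j\Big)x\Big\}.
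\]

\step{Construction (a).} Let $Q=2^{n+3}$ and $L=(n+1)(n+3)$. For $0\le k<n$, put $\omega_k=\{Q^{k+1}x\}$ and $\theta_k=\{2^kx\}$. Define
\[
U_k=\lfloor2\omega_k\rfloor-\lfloor\omega_k-\theta_k\rfloor-\lfloor\omega_k+\theta_k\rfloor,\qquad E=\sum_{k=0}^{n-1}4^{-k}(\omega_k+U_k).
\]
If $\omega_k\ge1/2$, then $U_k\ge0$. If $\omega_k<1/2$, the events $\omega_k\ge\theta_k$ and $\omega_k\ge1-\theta_k$ are disjoint, and $U_k$ is the indicator of $\omega_k<\langle\theta_k\rangle$. In both cases $\omega_k+U_k\ge\langle2^kx\rangle$. By \eqref{tent}, $E\ge g-4^{-n}$.

Now let $x_0\in(0,1)$ be an odd multiple of $2^{-n-1}$. Then $\langle2^kx_0\rangle\le1/2-2^{k-n-1}$ for $k<n$. Choose $x\in X_P$ whose first base-$Q$ digit is $Qx_0$ and whose next $n$ digits are $Q\langle2^kx_0\rangle+2^k$, for $k=0,\dots,n-1$. Then $0\le x-x_0<1/Q$, and
\[
\langle2^kx\rangle\le\omega_k\le\langle2^kx\rangle+3\cdot2^k/Q,\qquad
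\omega_k<\langle2^kx_0\rangle+2^{k+1}/Q<1/2.
\]
All $U_k$ vanish, so $E(x)\le g(x)+6/Q$. Every point of $[0,1]$ is within $2^{-n}$ of such an $x$.

\step{Construction (b).} Let $w=n+2$ and $L=3w$. For $i\in[n]$, set $\iota(i)=w+i$ if $i$ is odd and $\iota(i)=2w+i$ if $i$ is even. Let $Z$ be the sum of the digits at all other positions in $\{w+1,\dots,3w\}$. Put
\[
\eta=\sum_{i\in[n]}2^{-i}\beta_{\iota(i)},\qquad\omega=\{2^wx\}+\{2^{2w}x\},\qquad U=-\lfloor x-\omega\rfloor.
\]
Both $Z$ and $U$ are nonnegative integers, and $U=0$ implies $\eta\le\omega\le x$.

The quantity $T_{p,p'}=\lfloor\{2^{p-1}x\}+\{2^{p'-1}x\}\rfloor$ is always $0$ or $1$. It equals $\beta_p\beta_{p'}$ if $\beta_{p+1}=\beta_{p'+1}=0$. Hence
\[
H=\sum_{i,i'\in[n]}2^{-i-i'}T_{\iota(i),\iota(i')}
\]
lies in $[0,1]$ and equals $\eta^2$ when $Z=0$. Define $E=2(x-H+U+Z)$. If $U+Z\ge1$, then $E\ge2x\ge g(x)$. Otherwise $E=2(x-\eta^2)\ge g(x)$.

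For a multiple $x_0\in[0,1)$ of $2^{-n}$, choose $x\in X_P$ as follows. Its first $n$ digits are those of $x_0$, followed by $\beta_{n+1}=1$. We require $\beta_{\iota(i)}=\beta_i$ for $i\in[n]$, and set the rest of the first $3w$ digits to zero. Then $Z=0$, $\eta=x_0$, and
\[
\omega<x_0+2^{1-w}\le x<x_0+2^{-n}.
\]
So $U=0$ and $E(x)-g(x)=2(x^2-x_0^2)\le2^{2-n}$. Again, every point of $[0,1]$ is within $2^{-n}$ of such an $x$.

\step{Construction (c).} Modify (b) using a circuit with $s=s(n)$ gates that maps the digits $\beta_{\iota(i)}$ to those of $\eta^2$. Store the output of gate $e$ at position $3w+2e-1$, add the digit at position $3w+2e$ to $Z$, and let $L=3w+2s$. For a gate with input positions $p,p'$ and output position $o$, use the penalty of \citet{Ros},
\[
\beta_p\beta_{p'}+2\beta_p\beta_o+2\beta_{p'}\beta_o-2\beta_p-2\beta_{p'}+3(1-\beta_o).
\]
It is zero if the gate is correct and at least one otherwise. Replace each product by the corresponding $T$, and let $Y$ be the sum over all gates. Always $Y\ge-4s$, and the replacement is exact when $Z=0$.

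Let $H\in[0,1)$ now be the number encoded at the circuit's output positions, and put
\[
E=2\big(x-H+U+Y+(4s+1)Z\big).
\]
Unless $U=Y=Z=0$, the last three terms sum to at least one, so $E\ge2x\ge g(x)$. If all three vanish, then $E=2(x-\eta^2)\ge g(x)$. The digit strings used in (b), extended by the correct gate values and zeros between them, give the required upper estimate.
\end{proof}

\begin{theorem}\label{lowgap}
For $\F=\Fm$, the worst-case complexity of \eqref{USS} is $\Theta(Nm)$ if $m\le\sqrt{\log N}$, and $\Theta(N\log N)$ if $m\ge\log^2N$. In general, it is at least $N\tau/(\log\tau)^{1+o(1)}$ as $\tau\to\infty$.
\end{theorem}
\begin{proof}
In Proposition~\ref{gadgets}, choose $n$ subject to $R+3\le m$ and $L\le(\log N)/4$. The three constructions allow $n$ of order
\[
\min\{m,\sqrt{\log N}\},\qquad\min\{\sqrt m,\log N\},\qquad\tau/(\log\tau)^{1+o(1)},
\]
respectively. If the relevant quantity is below a large constant, the bound $\Omega(N)$ suffices. Otherwise, take a prime $P\in(2^L,2^{L+1})$ by Bertrand's postulate, and let $D$ be its largest multiple not exceeding $N/2$. Since $R=O(\log^2N)$ and $P\le2N^{1/4}$, the instance of Proposition~\ref{realize} has at most $N$ points. Also $D\ge P>2^n$. Proposition~\ref{hard} now gives the lower bound $\Omega(Nn)$, and Theorem~\ref{upper} gives the upper bounds.
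\end{proof}

\section{Variation I: Other Fairness Measures}\label{sec:v1}
We first consider the other three criteria of \citet{YX}, and then general convex measures.

\subsection{False Positive Rate, Equal Opportunity and Demographic Parity}
Each of these criteria assigns a rate to every group, and the rates can be compared by $\Fm$ or $\Fd$. The first two average $z_i$ over the members with label $y_i=-1$ or $y_i=+1$, respectively. Points with the other label do not enter the penalty and are selected exactly when $c_i<0$. What remains is an instance of \eqref{USS}.

Demographic parity averages $z_i'$, where $z_i'=z_i$ if $y_i=+1$ and $z_i'=1-z_i$ otherwise. Changing variables to $\bz'$ negates some costs and adds a constant. Theorem~\ref{upper} thus applies to all three criteria.

\subsection{Convex Measures and Overlapping Groups}
With overlapping groups, divide the data into \emph{cells} according to label and group memberships. A fixed number of groups gives a fixed number of cells, and all the rates above are affine in the cell counts. The next result therefore covers equalized odds, sums of pairwise gaps, and deviations from the population rate.

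\begin{proposition}\label{general}
Fix the number $m$ of cells. Suppose the penalty is a convex function $\Phi:\R^m\to\R$ of the cell counts that can be evaluated in $O_m(1)$ operations. Then \eqref{USS} can be solved in $O(mN)+(\log N)^{O_m(1)}$ time, which is linear in $N$.
\end{proposition}
\begin{proof}
Run Algorithm~\ref{alg} on the cells, starting from the uniform partition. We use the following result of \citet{CGM}. In fixed dimension, a conic function given by a comparison oracle can be minimized over the integer points of a ball of radius $r$ in time polynomial in $\log r$. Conic functions include lexicographically ordered tuples of convex functions (their Theorems 2 and 3 and Note 3). Apply this to
\[
\bm x\mapsto\big(\operatorname{dist}_\infty(\bm x,\operatorname{conv}\K),\ \lG(\bm x),\ x_1,\dots,x_m\big)
\]
with $r=N$. The minimizer lies in $\K$ and is admissible, since $\lG(\bk^*)\le v^*$.

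By Proposition~\ref{splits}, there are $O_m(\log^2N)$ rounds and stored lines. All these minimizations together therefore take $(\log N)^{O_m(1)}$ time. The initial splits cost $O(mN+m4^m)$. The remaining splits cost $O(W(N4^{-m}+m\log^2N))=O(N)+O_m(\log^2N)$.
\end{proof}

By Theorem~\ref{lowdev}, the factor $m$ in the leading term cannot be improved.

\section{Variation II: Other Classifiers}\label{sec:v2}
Our algorithms see the classifier only through $\bm c$. They apply unchanged to the selection steps for logistic regression, kernel methods and neural networks in \citet{YX}.

In their model with $K$ classes, point $i$ receives exactly one label through binary variables $z_{il}$ and contributes $\sum_{l\ne y_i}(1-z_{il})(u_{il}-t)/N$ to the objective. The fairness measure depends only on the variables $z_{iy_i}$.

\begin{proposition}
Multiclass subdata selection with $\Fm$ or $\Fd$ takes $O(NK+N\tau)$ time. For two groups, this is $O(NK)$.
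\end{proposition}
\begin{proof}
We use the reduction of Ye and Xie. If $z_{iy_i}=0$, the best label is one maximizing $u_{il}$ over $l\ne y_i$. Up to a constant, the problem is then \eqref{USS} with $c_i=(\max_{l\ne y_i}u_{il}-t)/N$. Compute these costs in $O(NK)$ time and apply Theorem~\ref{upper}.
\end{proof}

\section{Beyond Fairness: Selection with the $F_1$ Score}\label{sec:f1}
For unbalanced data, \citet{YX} use the penalty
\[
1-F_1=\frac{N-k_+-k_-}{N+k_+-k_-},
\]
where $k_+$ and $k_-$ count the selected points in the two classes. They solve this problem in $O(N\log N)$ time as well. There are only two cells, but the penalty is not convex, and here the logarithm is necessary.

\begin{proposition}
Subdata selection with penalty $1-F_1$ requires $\Omega(N\log N)$ time.
\end{proposition}
\begin{proof}
Take $D=\lfloor N/2\rfloor$ points in each class and $\rho=1$. Give the positive points cost $-2$. Since the penalty lies in $[0,1]$, all of them are selected. Give the negative points costs $\bxi\in\R^D$. If $k$ of these are selected, the penalty is $h(k)=(D-k)/(3D-k)$, which is strictly concave. Thus $v_k=h(k-1)-h(k)$ is strictly increasing, and the optimal value is a constant plus $\min_k\{S_k(\bxi)-S_k(\bv)\}$.

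With $O(D)$ further operations, we can test whether this minimum is nonnegative, $\sum_s\xi_s=\sum_sv_s$, and $\|\bxi\|_2=\|\bv\|_2$. By \eqref{parts}, applied to the sorted version of $\bxi$, the test accepts exactly the $D!$ permutations of $\bv$. Ben-Or's theorem completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}
Unbiased subdata selection takes linear time for two groups and $O(N\min\{m,\log N\})$ time for $m$ groups. This is optimal for total deviation. For the maximum gap, a factor of at most $(\log\log N)^{1+o(1)}$ remains open when $\sqrt{\log N}<m<\log^2N$. Our results concern the worst-case cost of exact selection for a fixed classifier. They do not address the global optimality of IRS, and we have not compared the algorithm with sorting experimentally.

\end{document}
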